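# Optimal Regularization in Constrained Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regularized expert gives up some reward, and in exchange its behavior reveals what the reward is. We study the best rate of this exchange in constrained Markov decision processes. Over all convex regularizations that cost the expert at most $\beta$, how many demonstrations are needed to recover the reward to accuracy $\varepsilon$? We show that entropy, and every other regularization of the policy, can require $\exp(\Omega(1/\beta))$ demonstrations. In contrast, an explicit barrier on the occupancy measure identifies the reward up to potential shaping at a polynomial rate, even under safety constraints and with a closed-form estimator. We also prove a lower bound that holds for every environment and every convex regularization. For each finite-horizon environment without constraints, the optimal sample complexity is $\tilde\Theta(C/(\beta\varepsilon^2))$, where $C$ is its covering complexity. Any non-redundant safety constraint changes the optimal rate to $1/(\beta^2\varepsilon^2)$. Finally, imposing the barrier as a single convex constraint reveals the reward of an unregularized expert, up to shaping and scale.

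## 1 Introduction

Inverse reinforcement learning (IRL) infers a reward from demonstrations so that it can be optimized again under new conditions. An exactly optimal expert shows which behavior is best, but not how much worse the alternatives are. Identifiability results therefore usually rely on a regularized expert, who sometimes takes inferior actions.

The regularization is often a design choice. This is the case when an artificial agent is built so that its objective can be audited, or when a demonstrator is given instructions or charged for its behavior. The designer then wants the expert to be safe, nearly optimal, and informative. This paper determines how far these three requirements are compatible.

**Related Work.** With entropy regularization (Ziebart, 2010), the expert's policy determines the reward up to potential shaping (Ng et al., 1999; Cao et al., 2021). Experts in two environments can remove this remaining ambiguity (Rolland et al., 2022). Our starting point is Schlaginhaufen and Kamgarpour (2023), who allow safety constraints and arbitrary convex regularizations of the occupancy measure. They show that active constraints destroy identifiability up to shaping. They leave open approximate identifiability, together with the question of how the regularization should be chosen.

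Subsequent finite sample results concern unconstrained problems and regularizations of the policy (Geist et al., 2019; Jeon et al., 2021). Schlaginhaufen and Kamgarpour (2024) prove transfer guarantees that involve uniform state coverage and a problem-dependent curvature constant. For entropy, Schlaginhaufen and Kamgarpour (2026) obtain fast rates in the Hessian norm, and Villin et al. (2026) select informative dynamics. Both require an initial sample size that depends on a smallest Hessian eigenvalue. None of these works optimizes the regularization.

The closest trade-off we know of is due to Guo et al. (2022), who relate the regret of a bandit algorithm to the error of estimating rewards from its actions. Giving up performance to permit inference also appears in auction design (Chawla et al., 2014) and cooperative IRL (Hadfield-Menell et al., 2016).

Our construction uses several known ideas. Reading multipliers from slacks is a principle of interior point methods (Nesterov and Nemirovskii, 1994), and choosing actions in inverse proportion to their gaps goes back to Abe and Long (1999). Logarithmic barriers have been used for online learning over occupancy measures (Lee et al., 2020) and for safe learning (Usmanova et al., 2024).

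**Contribution.** We formulate the choice of regularization as a minimax problem. We first show that all policy regularizations are exponentially suboptimal (Theorem 3.5), so regularizing the occupancy measure is necessary.

Our first main result (Theorem 4.1) gives a regularization that restores identifiability under safety constraints. Its sample complexity is polynomial, and neither it nor its estimator uses the transition law. We extend this result to unregularized experts (Theorem 4.2), and give a bound for linear reward classes that is independent of the number of states (Theorem 4.3).

Our second main result (Theorem 5.1) is a lower bound for every environment and every convex regularization. The two main results determine the optimal dependence on $\beta$ and $\varepsilon$ in every environment. For unconstrained finite-horizon problems they determine the whole sample complexity up to logarithms (Corollary 5.2).

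## 2 Background

**Notation.** Functions on finite sets are written as vectors, and inequalities between vectors are entrywise. The letters $c$ and $C$ denote positive universal constants whose values may change. Logarithms are natural.

**Constrained Markov Decision Processes.** There are $n$ states, $m\ge2$ actions, an initial distribution $\nu_0$, and a transition law $P\in\mathbb R_+^{nm\times n}$ whose rows sum to at most one. The missing mass ends the trajectory. Policies are stationary and Markov. We assume that every policy terminates almost surely from every state, and that every state is reachable from $\nu_0$.

The occupancy measure $\mu(s,a)$ of a policy is its expected number of visits to $(s,a)$. These measures form the compact polytope (Altman, 1999)
$$\mathcal M=\{\mu\ge0:(E-P)^\top\mu=\nu_0\},\qquad (Ev)(s,a):=v(s).$$
Each $\mu\in\mathcal M$ is generated by the policy $\pi^\mu(a|s)\propto\mu(s,a)$.

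Let $T$ be the largest expected trajectory length from $\nu_0$. Let $G$ be the largest expected number of visits to a single state, over all policies and initial state-action pairs. The model includes two standard cases.

- In a *finite-horizon* problem, time is part of the state, so $G=1$.
- In a *discounted* problem, $P$ is $\gamma$ times a stochastic matrix, so $G\le T=1/(1-\gamma)$.

There are $k\ge0$ safety costs $\Psi_i\ge0$ with thresholds $b_i\le1$. We assume that each cost is *normalized*: its expected sum is at most one, under every policy and from every initial pair. The slacks and the feasible set are
$$\ell_i(\mu):=b_i-\Psi_i^\top\mu,\qquad \mathcal F:=\{\mu\in\mathcal M:\ell_i(\mu)\ge0\text{ for all }i\}.$$

**Assumption 2.1** (Slater's condition)**.** There are $\bar\mu\in\mathcal M$ and $\zeta\in(0,1]$ with $\ell_i(\bar\mu)\ge\zeta$ for all $i$.

This assumption is in force except in Theorem 4.3. It implies that $\mathcal F$ and $\mathcal M$ have the same affine hull. The relative interior $\mathcal F^\circ$ of $\mathcal F$ consists of the points whose entries and slacks are all positive.

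## 3 Choosing the Regularization

**Problem Formulation.** We measure rewards by their range over safe policies,
$$\|r\|:=\|r\|_{\mathcal F}:=\max_{\mu,\mu'\in\mathcal F}r^\top(\mu-\mu').$$
This seminorm vanishes exactly on the space $\mathcal U=\operatorname{span}(E-P)$ of potential shaping transformations. The reward class is $\mathcal R:=\{r:\|r\|\le1\}$. It contains every reward whose expected returns lie in $[0,1]$.

A *regularization* is a proper, lower semicontinuous convex function $f:\mathcal F\to\mathbb R\cup\{\infty\}$. An expert with reward $r$ follows some
$$\mu\in\mathsf{RL}_f(r):=\operatorname*{argmax}_{\mu\in\mathcal F}\ r^\top\mu-f(\mu).$$
The learner observes $N$ independent trajectories of $\pi^\mu$. We write $\hat\mu$ for their average visit counts.

**Definition 3.1.** The *bias* of $f$ is
$$\sup_{r\in\mathcal R}\ \sup_{\mu\in\mathsf{RL}_f(r)}\ \max_{y\in\mathcal F}\ r^\top(y-\mu).$$
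Let $N(f,\varepsilon)$ be the least $N\ge1$ for which some estimator achieves $\|\hat r-r\|\le\varepsilon$ with probability at least $3/4$, for all $r\in\mathcal R$ and $\mu\in\mathsf{RL}_f(r)$. Let $N^*(\beta,\varepsilon)$ be the minimum of $N(f,\varepsilon)$ over all $f$ of bias at most $\beta$.

Both $f$ and the estimator may be tailored to the environment. The next result explains the error criterion: it is the worst loss from reusing $\hat r$ with other constraints and regularizations.

**Proposition 3.2.** For all rewards $r$ and $\hat r$,
$$\|\hat r-r\|=\sup_{f'}\ \sup_{\mu'\in\mathsf{RL}_{f'}(\hat r)}\Big[\max_{\mu\in\mathcal F}\big(r^\top\mu-f'(\mu)\big)-\big(r^\top\mu'-f'(\mu')\big)\Big].$$
Moreover, $\|\cdot\|_{\mathcal M}\le\|\cdot\|_{\mathcal F}/\zeta$.

Here $f'$ ranges over all regularizations, including those that encode additional constraints. The last inequality covers relaxing or removing the original constraints.

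**Example 3.3.** Consider one decision between two actions, where $a_1$ is worse than $a_2$ by $\Delta\in[1/2,1]$. Bias $\beta$ forces $\mu(a_1)\le2\beta$. If $\mu(a_1)\approx\beta/\Delta$, the learner must estimate a probability of order $\beta$ to relative accuracy $\varepsilon$. This takes about $1/(\beta\varepsilon^2)$ samples.

Now impose $\mu(a_2)\le3/4$, as in the example of Schlaginhaufen and Kamgarpour (2023). The information about $\Delta$ must be carried by a slack of order $\beta$, which is observed with constant variance. This suggests $1/(\beta^2\varepsilon^2)$ samples.

**Coverage.** The dependence on the environment is captured by
$$\kappa_\beta:=\min_{x\in\mathcal F}\ \max_{y\in\mathcal F}\ \min_{s,a}\ \big((1-\beta)x+\beta y\big)(s,a).$$
This is the coverage that can be guaranteed when a fraction $\beta$ of an arbitrary safe behavior is replaced by safe exploration. For unconstrained finite-horizon problems, $1/\kappa_1$ is the covering complexity studied by Al-Marjani et al. (2023). For instance, it is at most $nm$ when the initial state and the dynamics are deterministic.

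**Proposition 3.4.** For $0<\beta\le\beta'\le1$ we have $\kappa_\beta\ge(\beta/\beta')\kappa_{\beta'}>0$. If $\mathcal F=\mathcal M$, then $\beta\kappa_1\le\kappa_\beta\le2\beta\kappa_1$.

**Policy Regularization.** A *policy regularization* has the form
$$f(\mu)=\sum_{s,a}\mu(s,a)\,\Omega_s(\pi^\mu(\cdot|s)),$$
where each $\Omega_s$ is proper, lower semicontinuous and convex, and $0\cdot\infty=0$. This includes Shannon and Tsallis entropy, divergences from a reference policy, and logarithmic barriers on the policy.

**Theorem 3.5.** Let $\beta\le1/6$ and $L=\lfloor1/(2e\beta)\rfloor$. There is a deterministic finite-horizon MDP with $L+1$ states, two actions, no constraints, and $\kappa_1=1/(L+2)$, in which every policy regularization of bias at most $\beta$ satisfies
$$N(f,\varepsilon)\ge e^L/2\qquad\text{for all }\varepsilon<1/4.$$

A policy regularization cannot see how rarely a state is reached. It must be nearly greedy at every state, and its small exploration probabilities multiply along a path. The proofs for this section are in Appendix A.

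## 4 Identifiability from Finitely Many Demonstrations

**A Barrier Regularization.** Estimating $\mu(s,a)$ to constant relative accuracy takes at most about $G/\mu(s,a)$ trajectories. For a slack, about $1/\ell_i(\mu)^2$ trajectories suffice. We penalize the logarithm of a soft maximum of these quantities. With $J=nm+k$ and $p=1+\log J$, define
$$\varphi(\mu):=\frac1p\log\Bigg(\sum_{s,a}\Big(\frac{G}{\mu(s,a)}\Big)^p+\sum_{i=1}^k\Big(\frac1{\ell_i(\mu)^2}\Big)^p\Bigg)\tag{1}$$
for any $\mu\in\mathbb R^{nm}$ with positive entries and slacks, and set $\varphi=\infty$ elsewhere. Any upper bound on $G$ may be used in its place throughout this section. Put
$$\Gamma:=\frac G{\kappa_\beta}+\frac{\mathbf 1\{k\ge1\}}{\zeta^2\beta^2}.$$

**Theorem 4.1.** Let $\beta,\varepsilon,\delta\in(0,1]$ and $f=\frac\beta2\varphi$.

(a) The function $f$ is a regularization of bias at most $\beta$.

(b) Let $r\in\mathcal R$ and $\mu\in\mathsf{RL}_f(r)$. If
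$$N\ge C\,\frac{\Gamma}{\varepsilon^2}\,p^2\log\frac{2J}\delta,\tag{2}$$
then, with probability at least $1-\delta$, the estimate $\hat r:=\frac\beta2\nabla\varphi(\hat\mu)$ is defined and satisfies $\|\hat r-r\|\le\varepsilon$.

(c) Part (b) remains true if $\mu\in\mathcal F$ only maximizes $r^\top\mu-f(\mu)$ up to an error $\eta\le c\,\varepsilon^2/(p\Gamma)$.

The estimator is explicit. Let $\hat w_{s,a}$ and $\hat w_i$ be the terms of the sum in (1) at $\hat\mu$, normalized to add up to one. Then
$$\hat r(s,a)=-\frac{\beta\,\hat w_{s,a}}{2\hat\mu(s,a)}+\sum_{i=1}^k\frac{\beta\,\hat w_i}{\ell_i(\hat\mu)}\,\Psi_i(s,a).$$
The coefficients of $\Psi_i$ play the role of the Lagrange multipliers, which are not identifiable when constraints are active. The safety term in $\Gamma$ does not depend on $n$, $m$ or $k$. In the MDP of Theorem 3.5, the bound (2) is $\tilde O(1/(\beta^2\varepsilon^2))$.

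The proof, in Appendix B, shows that small relative errors in the entries and slacks give small relative errors in the coefficients of $\nabla\varphi$. Since these coefficients are positive, summing the errors costs no factor of the dimension.

**Unregularized Experts.** The expert's objective may be beyond the designer's control. It then suffices to impose one more constraint,
$$\mathcal F':=\{\mu\in\mathcal F:\varphi(\mu)\le\log(4e^2\Gamma)\}.$$

**Theorem 4.2.** Let $r\notin\mathcal U$, and let $\mu$ maximize $r^\top\mu$ over $\mathcal F'$. Then $\max_{y\in\mathcal F}r^\top(y-\mu)\le\beta\|r\|$. Under (2), with probability at least $1-\delta$, the estimate $\hat r=\nabla\varphi(\hat\mu)$ satisfies
$$\Big\|\frac{\hat r}{\|\hat r\|}-\frac r{\|r\|}\Big\|\le\varepsilon.$$

Thus a suitable convex constraint creates identifiability. The scale of $r$ cannot be recovered, since it does not affect this expert's behavior.

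**Linear Reward Classes.** In a large state space, $\kappa_\beta$ is small. A different regularization avoids this dependence for the class
$$\mathcal R_\Phi=\{\Phi w:\|w\|_1\le1\}\subseteq\mathcal R,$$
where $\Phi$ has $d$ nonnegative, normalized columns.

**Theorem 4.3.** Let $\mathcal F$ be any nonempty compact convex subset of $\mathcal M$, and let $\beta,\varepsilon,\delta\in(0,1]$. There is a regularization $f$ of bias at most $\beta$ with the following property. For $r\in\mathcal R_\Phi$ and $\mu\in\mathsf{RL}_f(r)$, any min-max IRL estimate
$$\hat r\in\operatorname*{argmin}_{r'\in\mathcal R_\Phi}\ \max_{y\in\mathcal F}\ r'^\top(y-\hat\mu)-f(y)$$
satisfies $\|\hat r-r\|\le\varepsilon$ with probability at least $1-\delta$, provided that
$$N\ge\frac{Cd^2\log(2d/\delta)}{\beta^2\varepsilon^4}.$$
If $\|w\|_1\le B\|\Phi w\|$ for all $w$, then $N\ge Cd^2B^2\log(2d/\delta)/(\beta^2\varepsilon^2)$ suffices.

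Schlaginhaufen and Kamgarpour (2023) showed that this estimator imitates the expert. With the right regularization it also recovers the reward, and the first bound needs no assumption on coverage, conditioning or constraint margins.

**New Transition Laws.** Suppose experts with a common reward act in environments $\mathcal F_1,\dots,\mathcal F_K$, and we obtain estimates with $\|\hat r_j-r\|_{\mathcal F_j}\le\varepsilon$. Any minimizer $\hat r$ of $\max_j\|\hat r-\hat r_j\|_{\mathcal F_j}$ satisfies $\max_j\|\hat r-r\|_{\mathcal F_j}\le2\varepsilon$. By Proposition 3.2, its loss in a target environment $\mathcal F_0$ is at most $2A\varepsilon$ whenever
$$\|\cdot\|_{\mathcal F_0}\le A\max_j\|\cdot\|_{\mathcal F_j}.$$
The constant $A$ depends only on the environments. For a common discount factor, it is finite for every target once two of the transition laws satisfy the rank condition of Rolland et al. (2022), which says that their shaping spaces share only the constants.

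## 5 Optimality

We now show that the two terms of $\Gamma$ cannot be avoided by any other choice of $f$.

**Theorem 5.1.** Let $\beta\le1/2$ and $\varepsilon\le1/12$. In every environment, every regularization $f$ of bias at most $\beta$ satisfies:

(a) $\displaystyle N(f,\varepsilon)\ge\frac{c}{(2+\log G)^2\,\kappa_\beta\,\varepsilon^2}$.

(b) If some policy violates some safety constraint by at least $\zeta'>0$, and $\beta\le\zeta\zeta'/8$, then $\displaystyle N(f,\varepsilon)\ge\frac{c\,\zeta^2\zeta'}{T\beta^2\varepsilon^2}$.

The proof is in Appendix C and has two steps. First, small bias forces the expert close to any prescribed point of $\mathcal F$, for some reward of norm at most $1/2$. Second, accurate estimation forces that expert to be far from the boundary of $\mathcal F$ in Hellinger length. Otherwise the reward could be followed continuously to the boundary, where it is not identifiable. Neither step needs smoothness or strict convexity of $f$.

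Combining Theorems 4.1 and 5.1 with Proposition 3.4 gives the optimal rates. If $\mathcal F=\mathcal M$, we first discard the constraints.

**Corollary 5.2.**

(a) For every finite-horizon MDP without constraints, and all $\beta\le1/2$ and $\varepsilon\le1/12$,
$$\frac c{\kappa_1\beta\varepsilon^2}\le N^*(\beta,\varepsilon)\le\frac{C\log^3(nm)}{\kappa_1\beta\varepsilon^2}.$$

(b) For every fixed environment, as $\beta,\varepsilon\to0$,
$$N^*(\beta,\varepsilon)=\begin{cases}\Theta\big(1/(\beta\varepsilon^2)\big)&\text{if }\mathcal F=\mathcal M,\\ \Theta\big(1/(\beta^2\varepsilon^2)\big)&\text{if }\mathcal F\ne\mathcal M.\end{cases}$$

More precisely, fix the horizon (or discount factor) and the margins $\zeta,\zeta'$. In the range of Theorem 5.1(b),
$$N^*(\beta,\varepsilon)=\tilde\Theta\Big(\frac1{\varepsilon^2}\Big(\frac1{\kappa_\beta}+\frac1{\beta^2}\Big)\Big)$$
uniformly over environments, where $\tilde\Theta$ hides powers of $\log(nm+k)$.

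## 6 Limitations and Future Work

Our positive results require the ability to choose the expert's regularization or to constrain its behavior. They do not improve inference from existing demonstrations of an entropy-regularized expert.

The bounds are not tight in every parameter. In discounted problems the coverage terms differ by a factor $G\le1/(1-\gamma)$, up to logarithms. The safety terms differ by $T$ and powers of the margins, although the upper bound is attained in some environments (Remark C.3). We do not claim that the powers of $d$ and $1/\varepsilon$ in Theorem 4.3 are optimal.

Theorem 5.1 concerns the full class $\mathcal R$, which allows large rewards at rarely reached states, and it requires recovering the scale. Smaller classes, or recovery up to scale as in Theorem 4.2, may need fewer demonstrations.

## 7 Summary

We quantified how much performance a safe expert must give up to reveal its reward. Policy regularizations can need exponentially many demonstrations. A barrier on the occupancy measure attains the optimal rate, which is $1/(\beta\varepsilon^2)$ without safety constraints and $1/(\beta^2\varepsilon^2)$ with them.

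## A Proofs for Section 3

### A.1 Proof of Proposition 3.2

If $\mu'\in\mathsf{RL}_{f'}(\hat r)$, then $f'(\mu')-f'(\mu)\le\hat r^\top(\mu'-\mu)$ for every $\mu$. Hence the loss relative to $\mu$ is at most $(r-\hat r)^\top(\mu-\mu')\le\|r-\hat r\|$. For $f'(\mu)=\hat r^\top\mu$, every $\mu'\in\mathcal F$ is optimal for $\hat r$, which gives equality.

For the last claim, expected costs lie in $[0,1]$. Thus $\ell_i((1-\zeta)\bar\mu+\zeta y)\ge\ell_i(\bar\mu)-\zeta\ge0$ for all $y\in\mathcal M$, so $(1-\zeta)\bar\mu+\zeta\mathcal M\subseteq\mathcal F$. ∎

### A.2 Proof of Proposition 3.4

For $x,y\ge0$ we have
$$(1-\beta)x+\beta y\ge\frac\beta{\beta'}\big((1-\beta')x+\beta'y\big).$$
This gives the first inequality. Positivity follows because $\mathcal F^\circ\neq\emptyset$, so that $\kappa_1>0$.

Let $\mathcal F=\mathcal M$. By the minimax theorem, there is a probability vector $q$ with $\max_{y\in\mathcal M}q^\top y=\kappa_1$. In each state choose an action that minimizes $q(s,\cdot)$. Let $x$ be the occupancy measure of this deterministic policy, and obtain $q'$ from $q$ by setting the chosen entries to zero.

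Then $q'^\top x=0$, and $q'$ has mass at least $1/2$. For every $z=(1-\beta)x+\beta y$ it follows that $\min_{s,a}z(s,a)\le2q'^\top z\le2\beta\kappa_1$. ∎

### A.3 Proof of Theorem 3.5

The process starts in state $1$. In state $i\le L$, one action exits, ending the trajectory, and the other continues to $i+1$. Both actions in state $L+1$ end the trajectory. The occupancies of the $L+2$ terminal pairs form an arbitrary probability vector, so $\kappa_1=1/(L+2)$.

Define $V_s(q)=\max_\pi\{\pi^\top q-\Omega_s(\pi)\}$, and fix a maximizer for each $s$ and $q$. Backward induction with these maximizers gives an element of $\mathsf{RL}_f(r)$ for every $r$. We always use this expert.

**Step 1: Two rewards.** Continuing has reward zero, and exiting at $i$ has reward $u_i=1-(i-1)/(2L)$.

The function $V_{L+1}$ is monotone and satisfies $V_{L+1}(q+t\mathbf 1)=V_{L+1}(q)+t$. Its values at $(\frac14,0)$ and $(0,\frac14)$ therefore differ by at most $\frac14$. So there are $t,t'\in[0,\frac14]$ with
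$$V_{L+1}(\tfrac14+t,\ t)=V_{L+1}(t',\ \tfrac14+t').$$
Let $r$ and $r'$ use these two reward vectors in state $L+1$. All returns lie in $[0,1]$, so $r,r'\in\mathcal R$. Comparing the two ways of ending in state $L+1$ shows that $\|r-r'\|\ge1/2$. Since the values at $L+1$ agree, the two experts have the same policy in states $1,\dots,L$.

**Step 2: The last state is rarely reached.** Let $\alpha_i$ be their probability of continuing at $i$. Modify $r$ by setting $u_j=0$ for all $j<i$. This leaves the expert's policy at $i$ unchanged.

The optimal return for the modified reward is $u_i\ge1/2$. Exiting earlier loses $u_i$, and continuing at $i$ loses at least $1/(2L)$. If the modified expert reaches $i$ with probability $\rho$, the bias bound gives
$$\beta\ge(1-\rho)u_i+\frac{\rho\alpha_i}{2L}\ge\frac{\alpha_i}{2L}.$$
Hence $\alpha_i\le2L\beta\le1/e$, and the experts for $r$ and $r'$ reach $L+1$ with probability at most $e^{-L}$.

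**Step 3: Testing.** The laws of $N$ trajectories under $r$ and $r'$ have total variation distance at most $Ne^{-L}$. For $\varepsilon<1/4$, the events $\|\hat r-r\|\le\varepsilon$ and $\|\hat r-r'\|\le\varepsilon$ are disjoint. Success probability $3/4$ under both rewards therefore requires $Ne^{-L}\ge1/2$. ∎

## B Proofs for Section 4

### B.1 Preliminaries

Index the pairs and the constraints together by $j=1,\dots,J$.

- For a pair $j=(s,a)$, put $\ell_j(\mu)=\mu(s,a)$, $t_j=G/\ell_j$ and $\alpha_j=1$.
- For a constraint, let $\ell_j$ be its slack, $t_j=1/\ell_j^2$ and $\alpha_j=2$.

Let $D(\mu)=\max_jt_j(\mu)$. Since $J^{1/p}\le e$,
$$\log D\le\varphi\le1+\log D.\tag{3}$$
Each $\log t_j$ is convex, and log-sum-exp is convex and nondecreasing. Hence $\varphi$ is convex. It tends to infinity at the boundary of its domain, so it is lower semicontinuous. Differentiating gives
$$\nabla\varphi=-\sum_j\omega_j\nabla\ell_j,\qquad \omega_j:=\frac{\alpha_j}{\ell_j}\cdot\frac{t_j^p}{\sum_it_i^p}>0,\qquad\sum_j\omega_j\ell_j\le2.$$
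For $\mu\in\mathcal F^\circ$ and $y\in\mathcal F$, the functions $\ell_j$ are affine and nonnegative at $y$. Therefore
$$0\le\sum_j\omega_j(\mu)\ell_j(y)\le2+\nabla\varphi(\mu)^\top(\mu-y).\tag{4}$$

**Lemma B.1** (Stability)**.** Let $\mu\in\mathcal F^\circ$ and $\mu'\in\mathbb R^{nm}$. If $|\ell_j(\mu')/\ell_j(\mu)-1|\le\theta\le1/(10p)$ for all $j$, then
$$\|\nabla\varphi(\mu')-\nabla\varphi(\mu)\|\le40p\theta\,\big(2+\|\nabla\varphi(\mu)\|\big).$$

*Proof.* Between $\mu$ and $\mu'$, each $\log\ell_j$ changes by at most $2\theta$. Both $\log t_j^p$ and $\log\sum_it_i^p$ change by at most $4p\theta$. So $\log\omega_j$ changes by at most $10p\theta\le1$, which gives $|\omega_j(\mu')-\omega_j(\mu)|\le20p\theta\,\omega_j(\mu)$. For $y,y'\in\mathcal F$ we get
$$(\nabla\varphi(\mu')-\nabla\varphi(\mu))^\top(y-y')\le20p\theta\sum_j\omega_j(\mu)\big(\ell_j(y)+\ell_j(y')\big).$$
Now apply (4) to $y$ and $y'$. ∎

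**Lemma B.2** (Concentration)**.** Let $v\ge0$ be a function of pairs whose expected sum is at most $g$ from every initial pair, under every policy. Then, for $u>0$,
$$\Pr\big(|v^\top(\hat\mu-\mu)|\ge u\big)\le2\exp\Big(-\frac{Nu^2}{2g(2v^\top\mu+u)}\Big).$$
Consequently, let $\mu\in\mathcal F^\circ$, $\theta\le1$ and $N\ge6D(\mu)\theta^{-2}\log(2J/\delta)$. With probability at least $1-\delta$, we have $|\ell_j(\hat\mu)/\ell_j(\mu)-1|\le\theta$ for all $j$.

*Proof.* Let $X=\sum_tv_t$ be the sum of $v$ along a trajectory. We use the classical moment argument of Kac and Khasminskii. For an integer $q\ge2$,
$$X^q\le q!\sum_{t_1\le\dots\le t_q}v_{t_1}\cdots v_{t_q}.$$
Conditioning successively at times $t_{q-1},\dots,t_1$ gives $\mathbb EX^q\le q!\,g^{q-1}v^\top\mu$. The first claim is Bernstein's inequality with variance factor $2Ng\,v^\top\mu$ and scale $g$ (Boucheron et al., 2013, Corollary 2.11).

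For the second claim take $u=\theta\ell_j(\mu)$. For a pair, use its indicator and $g=G$. For a constraint, use $v=\Psi_i$ and $g=1$, noting that $v^\top\mu\le1$ and $u\le1$. In both cases the probability is at most $2\exp(-N\theta^2/(6t_j(\mu)))$. A union bound completes the proof. ∎

**Lemma B.3** (Interior points)**.** For every $x\in\mathcal F$ there is $z\in(1-\beta)x+\beta\mathcal F$ with $\varphi(z)\le\log(4e\Gamma)$.

*Proof.* Choose $y\in\mathcal F$ such that all entries of $(1-\beta)x+\beta y$ are at least $\kappa_\beta$. Put $z=(1-\beta)x+\beta(y+\bar\mu)/2$. Its entries are at least $\kappa_\beta/2$, and its slacks are at least $\beta\zeta/2$. So $D(z)\le4\Gamma$, and (3) applies. ∎

### B.2 Proof of Theorem 4.1

Write $\lambda=\beta/2$.

**Step 1: Bias.** Any $\mu\in\mathsf{RL}_f(r)$ lies in $\mathcal F^\circ$, so $r-\lambda\nabla\varphi(\mu)\in\mathcal U$. By (4), for every $y\in\mathcal F$,
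$$r^\top(y-\mu)=\lambda\nabla\varphi(\mu)^\top(y-\mu)\le2\lambda=\beta.$$
This proves (a). We now prove (c), which contains (b).

**Step 2: The expert stays away from the boundary.** We have $\Gamma\ge1/(2\beta)$. This is clear for $k\ge1$, and for $k=0$ it follows from $\kappa_\beta\le2\beta\kappa_1\le2\beta G$. So $\eta\le\beta$ when $c\le1/2$.

Take $z$ from Lemma B.3 with $x=\mu$. Approximate optimality gives
$$\lambda\varphi(\mu)\le\lambda\varphi(z)+r^\top(\mu-z)+\eta\le\lambda\varphi(z)+2\beta.$$
Thus $\mu\in\mathcal F^\circ$, and $D:=D(\mu)\le4e^5\Gamma$.

**Step 3: Optimization error.** Let $\Delta=\|r-\lambda\nabla\varphi(\mu)\|$, attained in the direction $u=y-y'$ with $y,y'\in\mathcal F$. Put
$$\theta=\frac{\Delta}{80p(2+\Delta)}.$$
On $\mathcal F$, entries are at most $G$ and slacks are at most one. Hence $\max_{\mathcal F}\ell_j\le D\ell_j(\mu)$ for all $j$.

For $0\le t\le\theta/D$, passing from $\mu$ to $\mu+tu$ therefore changes each $\ell_j$ by a relative amount of at most $\theta$. In particular $\mu+tu\in\mathcal F^\circ$. Since $2\lambda+\|\lambda\nabla\varphi(\mu)\|\le2+\Delta$, Lemma B.1 gives
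$$(r-\lambda\nabla\varphi(\mu+tu))^\top u\ge\Delta-40p\theta(2+\Delta)=\Delta/2.$$
Integrating over $t$ yields
$$\eta\ge\frac{\Delta^2}{160pD(2+\Delta)}.$$
The right-hand side increases with $\Delta$. For a sufficiently small universal $c$, we conclude that $\Delta\le\varepsilon/2$.

**Step 4: Statistical error.** Apply Lemma B.2 with $\theta=\varepsilon/(240p)$. Its sample size condition follows from (2) and Step 2. With probability at least $1-\delta$, Lemma B.1 gives
$$\|\hat r-\lambda\nabla\varphi(\mu)\|\le40p\theta(2+\Delta)\le\varepsilon/2.$$
Together with Step 3, this proves the claim. ∎

### B.3 Proof of Theorem 4.2

Rescale so that $\|r\|=1$. The points $z$ of Lemma B.3 satisfy the constraint defining $\mathcal F'$ with margin at least one. Taking $x$ optimal over $\mathcal F$ proves the suboptimality bound.

The same points give Slater's condition. So there is a multiplier $\lambda\ge0$ such that $\mu$ maximizes $r^\top\mu-\lambda\varphi(\mu)$ over $\mathcal F^\circ$, with complementary slackness. Then $r-\lambda\nabla\varphi(\mu)\in\mathcal U$. Since $r\notin\mathcal U$, we have $\lambda>0$, and the constraint is active. Lemma B.3 with $x=\mu$ now gives
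$$\lambda\le\lambda(\varphi(\mu)-\varphi(z))\le r^\top(\mu-z)\le\beta.$$

By (3), $D(\mu)\le4e^2\Gamma$. Lemmas B.1 and B.2 with $\theta=\varepsilon/(240p)$ show that, with probability at least $1-\delta$,
$$\|\lambda\hat r-r\|\le40p\theta(2\lambda+1)\le\varepsilon/2.$$
Rescaling $\lambda\hat r$ to unit norm moves it by at most another $\varepsilon/2$. ∎

### B.4 Proof of Theorem 4.3

We use the following form of the theorem of Kiefer and Wolfowitz (1960). Every nonempty compact $Z\subset\mathbb R^d$ carries a finitely supported probability measure $\rho$ such that $\max_{z\in Z}(w^\top z)^2\le d\,\mathbb E_\rho(w^\top z)^2$ for all $w$.

Apply it to $Z=\Phi^\top(\mathcal F-\mathcal F)$. We obtain weights $\rho_i$ and points $y_i,y_i'\in\mathcal F$ with
$$\|r\|^2\le d\sum_i\rho_i\big(r^\top(y_i-y_i')\big)^2\qquad\text{for all }r\in\operatorname{span}\Phi.\tag{5}$$
Let $f$ be the convex conjugate of
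$$g(r)=(1-\beta)\max_{y\in\mathcal F}r^\top y+\beta\sum_i\rho_i\log\big(e^{r^\top y_i}+e^{r^\top y_i'}\big).$$
Since $g(r)\le\max_{y\in\mathcal F}r^\top y+\log2$, the domain of $f$ lies in $\mathcal F$. By conjugacy, $\mathsf{RL}_f(r)=\partial g(r)$. With $\sigma$ the logistic function, this set consists of the points
$$(1-\beta)z+\beta\sum_i\rho_i\Big(y_i'+\sigma\big(r^\top(y_i-y_i')\big)(y_i-y_i')\Big),\qquad z\in\operatorname*{argmax}_{y\in\mathcal F}r^\top y.\tag{6}$$
The sum over $i$ is a point of $\mathcal F$, so the bias is at most $\beta$.

Write $r=\Phi w$ and $\hat r=\Phi\hat w$ with $\|w\|_1,\|\hat w\|_1\le1$. The estimate minimizes $g(r')-r'^\top\hat\mu$ over $\mathcal R_\Phi$. Hence some $\mu'\in\partial g(\hat r)$ satisfies $(\hat r-r)^\top(\mu'-\hat\mu)\le0$.

The argmax map in (6) is monotone, and $\sigma'\ge1/6$ on $[-1,1]$. With (5), this gives
$$\frac\beta{6d}\|\hat r-r\|^2\le(\hat r-r)^\top(\mu'-\mu)\le(\hat r-r)^\top(\hat\mu-\mu)\le\|\hat w-w\|_1\,\|\Phi^\top(\hat\mu-\mu)\|_\infty.$$
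For $u\le1$, Lemma B.2 shows that the last factor is at most $u$ with probability at least $1-2de^{-Nu^2/6}$.

For the first claim, use $\|\hat w-w\|_1\le2$ and $u=\beta\varepsilon^2/(12d)$. For the second, use $\|\hat w-w\|_1\le B\|\hat r-r\|$ and $u=\beta\varepsilon/(6dB)$, noting that $B\ge1$. ∎

## C Proof of Theorem 5.1

Fix $f$ of bias at most $\beta$, and assume that $N:=N(f,\varepsilon)<\infty$. Extend $f$ by $\infty$ to the affine hull of $\mathcal M$. Interiors are taken in this affine space. Rewards are taken modulo $\mathcal U$, so that $\|\cdot\|$ is a norm. We have $\mu\in\mathsf{RL}_f(r)$ if and only if $r\in\partial f(\mu)$.

We use three facts from Rockafellar (1970).

1. The graph of $\partial f$ is closed (Theorem 24.4).
2. The set $\partial f(\mu)$ is nonempty and bounded exactly when $\mu\in\operatorname{int}\operatorname{dom}f$ (Theorem 23.4).
3. At such a point, all sufficiently close points have their subdifferentials in any prescribed neighborhood of $\partial f(\mu)$ (Corollary 24.5.1).

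### C.1 The expert comes close to every point

**Lemma C.1.** For every $x\in\mathcal F$ there are $\mu_0\in\mathcal F_x:=(1-2\beta)x+2\beta\mathcal F$ and $r_0\in\partial f(\mu_0)$ with $\|r_0\|\le1/2$.

*Proof.* Consider the finite convex function
$$q(r)=\max_{\mu\in\mathcal F}\big(r^\top\mu-f(\mu)\big)-\min_{z\in\mathcal F_x}r^\top z.$$
Its subgradients at $r$ are the vectors $\mu-z$, where $\mu\in\mathsf{RL}_f(r)$ and $z$ attains the minimum.

Such a $z$ satisfies $r^\top z\le\max_{y\in\mathcal F}r^\top y-2\beta\|r\|$. For $\|r\|\le1$, the bias bound therefore gives
$$r^\top(\mu-z)\ge2\beta\|r\|-\beta.\tag{7}$$
This is positive on the unit sphere, so $q(tr)\ge q(r)$ whenever $\|r\|=1$ and $t\ge1$. Hence $q$ has a global minimizer $r_0$ in the unit ball.

Since $0\in\partial q(r_0)$, some $\mu_0\in\mathsf{RL}_f(r_0)$ equals a minimizing $z\in\mathcal F_x$. Then (7) gives $\|r_0\|\le1/2$. ∎

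### C.2 An informative expert is far from the boundary

Let $d_H(\mu,\mu')$ be the Euclidean distance between the square roots of the trajectory laws of $\pi^\mu$ and $\pi^{\mu'}$. Put $h=1/(3\sqrt N)$.

The laws of $N$ trajectories have total variation distance at most $\sqrt N\,d_H$. Estimating two rewards at distance greater than $2\varepsilon$ requires total variation at least $1/2$. Thus
$$r\in\partial f(\mu)\cap\mathcal R,\quad r'\in\partial f(\mu')\cap\mathcal R,\quad d_H(\mu,\mu')\le h\quad\Longrightarrow\quad\|r-r'\|\le2\varepsilon.\tag{8}$$

By a *path* we mean a continuous family of policies $(\pi_\tau)_{\tau\in[0,\bar\tau]}$ that is positive and continuously differentiable for $\tau<\bar\tau$. Let $\mu_\tau$ be its occupancy measures, which are continuous in $\tau$. Define its Fisher information and its length by
$$I(\tau)=\sum_{s,a}\mu_\tau(s,a)\big(\partial_\tau\log\pi_\tau(a|s)\big)^2,\qquad\Lambda=\frac12\int_0^{\bar\tau}\sqrt{I(\tau)}\,d\tau.$$

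The score of a trajectory is the sum of the martingale differences $\partial_\tau\log\pi_\tau(a_t|s_t)$, so its second moment is $I(\tau)$. The derivative of the square root of the trajectory law thus has Euclidean norm $\sqrt{I(\tau)}/2$. By Minkowski's inequality, the distance $d_H$ between two points of a path is at most the length between them. Fatou's lemma extends this to the endpoint.

**Lemma C.2.** Let $r_0\in\partial f(\mu_0)$ with $\|r_0\|\le1/2$. Then $\mu_0\in\mathcal F^\circ$. If a path of length $\Lambda$ leads from $\mu_0$ to a point outside $\mathcal F^\circ$, then
$$N\ge\frac1{576\,\varepsilon^2\Lambda^2}.$$

*Proof.* Write $B(r,t)$ for the closed ball of radius $t$ around $r$.

**Step 1: A local statement.** Let $r\in\partial f(\mu)$ with $\|r\|\le1-3\varepsilon$, and let $d_H(\mu,\mu')\le h$. By (8),
$$\partial f(\mu')\cap B(r,3\varepsilon)\subseteq B(r,2\varepsilon).\tag{9}$$
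The set $\partial f(\mu')$ is convex. If it meets $B(r,2\varepsilon)$, then (9) forces it to lie inside that ball. By fact 2, we then have $\mu'\in\operatorname{int}\operatorname{dom}f\subseteq\mathcal F^\circ$. Taking $\mu'=\mu=\mu_0$ proves the first claim.

**Step 2: Following a short path.** With $r$ and $\mu$ as in Step 1, consider a path from $\mu$ of length at most $h$. Let $Z$ be the set of parameters $\tau$ for which $\partial f(\mu_\tau)$ meets $B(r,2\varepsilon)$. It contains the initial parameter, and it is closed by fact 1 and compactness of the ball.

The set $Z$ is also open. Indeed, if $\tau\in Z$, Step 1 gives $\partial f(\mu_\tau)\subseteq B(r,2\varepsilon)$ and $\mu_\tau\in\operatorname{int}\operatorname{dom}f$. By facts 2 and 3, nearby parameters have nonempty subdifferentials inside $B(r,3\varepsilon)$. By (9), they belong to $Z$.

So $Z$ is the whole interval. The path stays in $\mathcal F^\circ$, and its endpoint has a subgradient of norm at most $\|r\|+2\varepsilon$.

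**Step 3: Iteration.** Starting from $r_0$, we can apply Step 2 a total of $K$ times as long as $\frac12+2\varepsilon(K-1)\le1-3\varepsilon$. This permits
$$K=\Big\lfloor\frac1{4\varepsilon}-\frac12\Big\rfloor\ge\frac1{8\varepsilon},$$
where we used $\varepsilon\le1/12$. A path that leaves $\mathcal F^\circ$ must therefore have $\Lambda>Kh\ge1/(24\varepsilon\sqrt N)$. ∎

### C.3 Proof of part (a)

Let $x$ attain the minimum that defines $\kappa_{2\beta}$, and take $\mu_0$ from Lemma C.1. By Lemma C.2 it is positive. By Proposition 3.4, its smallest entry satisfies $\mu_0(s,a)\le\kappa_{2\beta}\le2\kappa_\beta$.

Put $\pi_0=\pi^{\mu_0}$ and $\alpha=\pi_0(a|s)$. Choose $a'\ne a$, and note that $\pi_0(a'|s)\ge\alpha$. For $\tau\in[0,1]$, obtain $\pi_\tau$ by moving probability $\tau\alpha$ from $a$ to $a'$ in state $s$. Then $\mu_1(s,a)=0$, so the path leaves $\mathcal F^\circ$. If $\chi_\tau$ is the expected number of visits to $s$, then
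$$I(\tau)=\chi_\tau\Big(\frac\alpha{1-\tau}+\frac{\alpha^2}{\pi_0(a'|s)+\tau\alpha}\Big)\le\frac{2\alpha\chi_\tau}{1-\tau}.$$

Let $\rho$ be the probability of reaching $s$. Let $e_b$ be the probability of never returning to $s$ after playing action $b$ there. Neither depends on $\tau$, and
$$\chi_\tau=\frac\rho{\sum_b\pi_\tau(b|s)e_b}.$$
Considering the policy that always plays $b$ at $s$ shows that $e_b\in[1/G,1]$. Also $\pi_\tau\ge(1-\tau)\pi_0$. Hence $\chi_\tau\le\chi_0/\max\{1-\tau,1/G\}$.

Using $\alpha\chi_0=\mu_0(s,a)\le2\kappa_\beta$ and substituting $t=1-\tau$, we obtain
$$\Lambda\le\sqrt{\kappa_\beta}\int_0^1\frac{dt}{\sqrt{t\max\{t,1/G\}}}=\sqrt{\kappa_\beta}\,(2+\log G).$$
Lemma C.2 gives the claim. ∎

### C.4 Proof of part (b)

Let $\mu^+\in\mathcal M$ satisfy $\ell_i(\mu^+)\le-\zeta'$. Let $x=(1-\theta)\bar\mu+\theta\mu^+$ be the last feasible point on the segment from $\bar\mu$ to $\mu^+$. The segment lies in $\mathcal M$, so some safety constraint $j$ has $\ell_j(x)=0$. Moreover,
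$$\zeta'\le\ell_i(x)-\ell_i(\mu^+)=(1-\theta)\Psi_i^\top(\mu^+-\bar\mu)\le1-\theta.$$
It follows that $\bar\mu\le x/\zeta'$.

Take $\mu_0\in\mathcal F_x$ from Lemma C.1. Then $\mu_0>0$, $\mu_0\ge x/2$ and $\ell_j(\mu_0)\le2\beta$. Define
$$\mu_\tau=\mu_0+\tau(x-\bar\mu),\qquad0\le\tau\le\bar\tau:=2\beta/\zeta.$$
Since $\beta\le\zeta\zeta'/8$, we have $\tau\bar\mu\le x/4\le\mu_0/2$. Thus $\mu_\tau\ge\mu_0/2\ge x/4$, and these are positive occupancy measures. At the endpoint, $\ell_j(\mu_{\bar\tau})\le2\beta-\bar\tau\zeta=0$, so the path leaves $\mathcal F^\circ$.

In each state, $\partial_\tau\log\pi_\tau(a|s)$ equals $\partial_\tau\log\mu_\tau(s,a)$ minus its mean under $\pi_\tau(\cdot|s)$. Summing over the support of $x$, which contains that of $\bar\mu$, we get
$$I(\tau)\le\sum\frac{(x-\bar\mu)^2}{\mu_\tau}\le4\sum\Big(x+\frac{\bar\mu^2}x\Big)\le\frac{8T}{\zeta'}.$$
Hence $\Lambda^2\le8T\beta^2/(\zeta^2\zeta')$, and Lemma C.2 completes the proof. ∎

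**Remark C.3.** The factor $\zeta^{-2}$ in Theorem 4.1 is necessary in general. Consider one decision between two actions, with the constraints $|\mu(a_1)-\frac12|\le\zeta\le\frac14$. Apply Lemma C.1 at an endpoint of $\mathcal F$. The resulting $\mu_0(a_1)$ is within $4\beta\zeta$ of that endpoint. The Fisher information of the parameter $\mu(a_1)$ is at most $16/3$ on $\mathcal F$, so $\Lambda\le5\beta\zeta$. Lemma C.2 gives $N^*(\beta,\varepsilon)\ge c/(\zeta^2\beta^2\varepsilon^2)$.
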